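# The Optimal Size–Accuracy Trade-Off in Reachability for LTI Systems with Two-Level Lattice Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many convex sets are needed to approximate the one-step reachable set of an $n$-dimensional Linear Time-Invariant (LTI) system under a Two-Level Lattice (TLL) Neural Network (NN) controller. Suppose the controller has $m$ outputs with $N$ local linear functions each, and let $R$ be its scaled Lipschitz constant divided by the required accuracy. Ferlez and Shoukry gave methods that use $O((mN^2)^n)$ and $O(R^n)$ cells, together with an adaptive combination of the two. We show that $O(W^n)$ cells suffice, where
$$W=\min\{R,\ N\sqrt R,\ mN^2\}.$$
We then prove that $\Omega(W^{n-\delta})$ convex sets are necessary in the worst case, for all $n\ge2$, $m\ge3n$, $\delta>0$ and large $N$ and $R$. The same lower bound applies to every method that finds a bounding box by splitting the state set into convex cells and relaxing each output. Neither bound uses a complexity assumption. Both come from a monotone path that lies on $N$ lines and makes $N^{2-o(1)}$ well-separated turns with small slopes.

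## I. Introduction

Reachability analysis is a basic way to certify a Neural Network (NN) controller in closed loop. Many such analyses split the set of states into convex cells and propagate each one, so their cost is governed by the number of cells.

For an LTI system with a TLL NN controller, Ferlez and Shoukry [1] gave two ways to split. The first follows the switching hyperplanes of the controller and yields $O((mN^2)^n)$ cells at any accuracy. The second uses a uniform grid and yields $O(R^n)$ cells at any network size. Their Theorem 3 chooses between the two, and their algorithm L-TLLBox tries to improve on both by splitting adaptively.

There is reason to expect a large improvement. A controller with close to $N^{2n}$ linear regions must reuse each affine function many times. One might guess that most of its regions are then too small to matter at a finite accuracy.

In this paper, we show that the worst case can be improved by a factor of up to $m^{n/2}$, and essentially no further. For fixed $n\ge 2$, our results are:

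*(i)* An $\epsilon$-approximation of the reachable set, and an $\epsilon$-bounding box, can be computed from $O(W^n)$ cells (Theorem 1).

*(ii)* For $m\ge3n$, there are controllers for which $\Omega(W^{n-\delta})$ convex sets are needed:

- *(a)* to approximate the reachable set, however those sets are computed (Theorem 2); and
- *(b)* to certify an $\epsilon$-bounding box by splitting and relaxing, as L-TLLBox does (Theorem 3).

In particular, take $m=3n$ and $R=N^2$. Then a single problem makes *both* cell counts of [1] nearly optimal.

**Related work:** The exponent $2n$ comes from [2]. FastBATLLNN [3] halves it for box constraints on the outputs of the controller alone. Froese et al. [4] prove time lower bounds for general ReLU NNs under the Exponential Time Hypothesis. Refutations of that hypothesis have since been announced (see [5]), and we do not use it.

The closest unconditional result is due to Zanotti [6]: a scalar piecewise-affine function with $N$ affine components has $O(N^{n+1})$ pieces, and it can have $N^{n+1-o(1)}$. That construction uses the monotone paths of length $N^{2-o(1)}$ of Balogh, Regev, Smyth, Steiger and Szegedy [7]. These results count pieces without controlling their size, so they do not give bounds in terms of $R$.

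We take from [7] the idea of nesting lattices so that connecting lines are reused. Our contribution to it is control of spacing and slopes. Kovács and Tóth [8] obtained similar control of spacing for halving lines. The multiscale folding in Section VI is in the spirit of Kaufman's singular map [9]. Our upper bound applies cuttings [10], [11], and its factor $R^{n/2}$ is the rate familiar from approximating convex bodies [12].

## II. Preliminaries

### A. Notation

Distances are measured in the max-norm $\|\cdot\|$, and matrices carry the induced norm. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The dimension $n\ge2$ is fixed. Implied constants depend only on $n$ and, where they occur, on $\eta$ or $\delta$.

### B. Two-Level Lattice Neural Networks

**Definition 1 (TLL NN [1]).** A TLL NN $\mu:\mathbb R^n\to\mathbb R^m$ of **size** $(N,M)$ has outputs
$$\mu_j(x)=\max_{1\le k\le M}\ \min_{a\in s_{jk}}\ell_{ja}(x),\qquad j=1,\dots,m.$$
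Here $\ell_{j1},\dots,\ell_{jN}$ are distinct affine functions, called **local linear functions**, and the **selector sets** $s_{jk}\subseteq\{1,\dots,N\}$ are nonempty. The hyperplanes $\{\ell_{ja}=\ell_{ja'}\}$ are the **switching hyperplanes** of output $j$.

The number $L=\max_{j,a}\|\nabla\ell_{ja}\|_1$ is the Lipschitz bound of [1, Lemma 1]. Adding unused constant functions and repeating selector sets increases $N$ and $M$ without changing $\mu$ or $L$.

We need the one-dimensional case of the lattice representation of [13].

**Lemma 1.** *Let $f:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with $M$ pieces lying on $N$ lines. Then $f$ is a TLL NN of size $(N,M)$ whose local linear functions are those lines.*

*Proof.* For each piece $I$, select the lines that are at least $f$ on $I$. Their minimum equals $f$ on $I$. It remains to find, for $\xi\notin I$, a selected line that is at most $f$ at $\xi$.

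By symmetry let $\xi>a=\max I$, and suppose the line of $I$ itself exceeds $f$ at $\xi$. Then the line $\chi$ through the graph at $a$ and $\xi$ is at least $f$ on $I$. Some piece over $[a,\xi]$ touches $\chi$ and has slope at most that of $\chi$: either the first piece, or the one on which $f$ first returns to $\chi$. Its line is at least $\chi$ on $I$ and at most $\chi$ at $\xi$. ∎

### C. Cuttings

**Lemma 2 (Chazelle [10], with weights as in Matoušek [11]).** *Given $H$ hyperplanes in $\mathbb R^n$ with nonnegative weights of sum $S$, and given $\rho\ge1$, one can tile $\mathbb R^n$ by $O(\rho^n)$ closed, possibly unbounded simplices such that the hyperplanes meeting the interior of any one have total weight at most $S/\rho$. This takes $O(H\rho^{n-1})$ arithmetic operations.*

## III. Problem Formulation

A **reachability problem** consists of matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, a TLL NN $\mu$, an accuracy $\epsilon>0$, and a compact convex polytope $X_t$ given by $N_{X_t}$ inequalities. Its reachable set is
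$$X_{t+1}=\{Ax+B\mu(x):x\in X_t\}.$$

**Definition 2 (Resolution).** Let $\mathrm{ext}(X_t)$ be half the side of a smallest axis-parallel cube containing $X_t$. The **resolution** of the problem is
$$R=\max\{1,\ \|B\|\,L\,\mathrm{ext}(X_t)/\epsilon\}.$$

The grid of [1, Proposition 1] has $O(R^n)$ cells. The quantity $W=\min\{R,N\sqrt R,mN^2\}$ has three regimes:
$$W=\begin{cases}R,&R\le N^2,\\ N\sqrt R,&N^2\le R\le m^2N^2,\\ mN^2,&m^2N^2\le R.\end{cases}$$

**Definition 3 ($\epsilon$-Cover).** An **$\epsilon$-cover** is a finite family of convex sets whose union contains $X_{t+1}$ and contains only points at distance less than $\epsilon$ from $X_{t+1}$.

As in [1], an **$\epsilon$-bounding box** is an axis-parallel box containing $X_{t+1}$ whose endpoints differ by less than $\epsilon$ from those of the smallest such box. A box has constant description size, so we count the cells used to justify it.

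**Definition 4 ($\epsilon$-Box Certificate).** For convex $P\subseteq X_t$, call $(x,u)\in P\times\mathbb R^m$ **admissible** if, for every $j$, the point $(x,u_j)$ lies in the convex hull of the graph of $\mu_j|_P$. Let
$$\mathrm{Rel}(P)=\{Ax+Bu:(x,u)\text{ is admissible}\}.$$
An **$\epsilon$-box certificate** is a finite cover of $X_t$ by convex subsets $P$ such that one $\epsilon$-bounding box contains every $\mathrm{Rel}(P)$.

Any method that bounds each output on $P$ below by a convex function and above by a concave function obtains a superset of $\mathrm{Rel}(P)$. This includes constant and affine bounds. Hence the cells used by [1, Theorem 2], by [1, Proposition 1] and by L-TLLBox all form certificates.

Finally, $\mathrm{LP}(k,n)$ denotes the cost of a linear program with $k$ constraints in $n$ variables.

## IV. Approximate Reachability for TLL NN Controllers

Our first result combines the two splittings of [1]. It uses a coarse grid and, within each cell, resolves all but a small weighted fraction of the outputs exactly.

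**Theorem 1.** *Every reachability problem has an $\epsilon$-cover and an $\epsilon$-box certificate with $O(W^n)$ members. These, and an $\epsilon$-bounding box, can be computed in arithmetic complexity*
$$O\big(W^n\,[\,mN(M+N)+\mathrm{LP}(N_{X_t}+n+1,\,n)\,]\big).$$

*Proof.* We may assume $B\ne0$ and $\mathrm{ext}(X_t)>0$. Let $\beta_j$ be the norm of column $j$ of $B$, and let $\beta=\sum_j\beta_j\le n\|B\|$. Choose an integer $q$ and weights $\omega_j$ as follows.

| Regime | $q$ | $\omega_j$ |
|---|---|---|
| $W=R$ | $\lceil 6nR\rceil$ | $0$ |
| $W=N\sqrt R$ | $\lceil 6nN\sqrt R\rceil$ | $\sqrt R\,\beta_j/(N\beta)$ |
| $W=mN^2$ | $1$ | $1$ |

Enclose $X_t$ in a cube of side $2\,\mathrm{ext}(X_t)$. Give weight $1$ to each of the $n(q+1)$ hyperplanes that bound it or divide it into $q^n$ equal subcubes. Give weight $\omega_j$ to each switching hyperplane of output $j$, adding weights when hyperplanes coincide. Apply Lemma 2 with
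$$\rho=1+n(q+1)+N^2\sum_j\omega_j=O(W).$$

Since $\rho$ exceeds the total weight, the interior of each simplex is met by weight less than $1$. No grid hyperplane meets it, so the cube is tiled by $O(W^n)$ simplices $\Delta$ of diameter at most $2\,\mathrm{ext}(X_t)/q$.

Call output $j$ *active* on $\Delta$ if one of its switching hyperplanes meets the interior of $\Delta$. Then $\sum_{j\text{ active}}\omega_j<1$, and every inactive output is affine on $\Delta$.

Let $\lambda$ be the affine map that agrees with $\mu$ at the vertices of $\Delta$, and let $(x,u)$ be admissible for $P=\Delta\cap X_t$. If $j$ is inactive, then $u_j=\lambda_j(x)$. If $j$ is active, both numbers lie in the interval $\mu_j(\Delta)$, whose length is at most $2L\,\mathrm{ext}(X_t)/q$. Therefore
$$\|Bu-B\lambda(x)\|\le\frac{2nR\epsilon}{q}\sum_{j\text{ active}}\frac{\beta_j}{\beta}\le\frac\epsilon3. \tag{1}$$
The last step holds because the sum is at most $1$, $N/\sqrt R$ and $0$ in the three regimes, respectively.

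By (1), the polytope
$$Y_P=\{Ax+B\lambda(x):x\in P\}+[-\epsilon/3,\epsilon/3]^n$$
contains $\mathrm{Rel}(P)$, and hence the true image of $P$. Taking $u=\mu(x)$ in (1) shows that each point of $Y_P$ is within $2\epsilon/3$ of $X_{t+1}$. Thus the sets $Y_P$ form an $\epsilon$-cover, the bounding box of their union is an $\epsilon$-bounding box, and the sets $P$ form a certificate.

The cutting costs $O(mN^2W^{n-1})$. Each simplex needs $n+1$ evaluations of $\mu$, at cost $O(mMN)$, and $2n$ linear programs. The sets $Y_P$ are output in the form displayed. ∎

At $R=mN^2$, this improves both cell counts of [1] by a factor of order $m^{n/2}$.

## V. A Saw-Tooth TLL NN Controller

We now build the controller for the lower bounds. Fix $\eta\in(0,1)$, let $Q,D\ge1$ be real parameters, and put $U=DQ^2$.

We first construct a function $g$ with about $U$ separated flat spots on an interval of length $O(U)$. We then add saw-teeth around those spots. The resulting functions can be cut into at most $D$ parts, each lying on about $Q$ lines. The matrix $B$ will subtract $g$, leaving only the teeth.

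### A. Scales and Directions

Let $F_0=0,\ F_1=1,\ F_2=1,\dots$ be the Fibonacci numbers. Choose $h\ge2$ so that $\Lambda=\sum_{i=1}^{h-1}1/i\ge1/\eta$, and put $J=2h$. Define
$$\kappa_1=1,\qquad \kappa_j=Q^{\frac1{\Lambda(h-j+1)}}\quad(2\le j\le h),\qquad \kappa_j=D^{\frac1{2h}}\quad(h<j\le J).$$
Let $r_j\ge2$ be the largest even index for which $k_j:=F_{r_j}\le\kappa_j$. Then $k_j>\kappa_j/3$, and so
$$\prod_{j=1}^h k_j\le Q,\qquad d:=\prod_{j=h+1}^J k_j^2\le D,\qquad \prod_{j=1}^J k_j^2=\Theta(U). \tag{2}$$
Since $h\ge\Lambda\ge1/\eta$, we also have
$$k_j^{\,h-j+1}\le Q^\eta\quad(j\le h),\qquad k_j^2\le U^\eta\quad(j\le J). \tag{3}$$

Fix an even $b$ with $2^b\ge3(8n+1)$, and let $K=\max_jr_j+b+2$. Define the plane vectors
$$v_i=\big(F_{K-i}/F_K,\ (-1)^iF_i\big),\qquad 0\le i\le K.$$
We call the second coordinate the *height*. Note that $v_0=(1,0)$, and that $v_i$ points strictly to the right for $i<K$. The Fibonacci recurrence gives the first identity below, and the second follows by induction:
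$$v_i=v_{i+1}+v_{i+2},\qquad v_0=F_{i+1}v_i+F_iv_{i+1}. \tag{4}$$

Coordinates in the basis $(v_0,v_1)$ will be called *lattice coordinates*. By the first identity, those of $v_i$ are integers of magnitude at most $F_{i+1}$. By the second, the first Cartesian coordinate of $v_i$ is at most $1/F_{i+1}$. Together with (3), this gives
$$F_iF_{i+1}\le|\mathrm{slope}(v_i)|\le F_K^2=O(U^\eta),\qquad i<K. \tag{5}$$

**Lemma 3.** *Let $r=r_j$ and $k=k_j$. There is a walk $p_0=0,\ p_1,\dots,p_{k^2}=kv_0$ with steps in $\{v_{r-2},v_{r-1}\}$ whose points have integer lattice coordinates of magnitude at most $2k$.*

*Proof.* The two steps change the height by $F_{r-2}$ and $F_{r-2}-k$. Always take the one that keeps the height in $\{0,\dots,k-1\}$. After $k^2$ steps the height is $0$. Hence $v_{r-1}$ was taken $kF_{r-2}$ times and $v_{r-2}$ was taken $kF_{r-1}$ times, so the endpoint is $kv_0$ by (4).

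A point $\alpha v_0+\alpha'v_1$ of the walk has height $-\alpha'$, so $|\alpha'|<k$. Its first Cartesian coordinate lies in $[0,k]$, so $|\alpha|\le2k$. ∎

### B. The Path

We define paths $\Gamma_j$, each running from $0$ to a point $w_jv_0$. Let $\Gamma_0$ be the horizontal segment of length $w_0=1$.

Given $\Gamma_{j-1}$, write $r=r_j$. Attach to each end of $\Gamma_{j-1}$ a horizontal *pad* of length $4nw_{j-1}$. The padded path has width $w'=(8n+1)w_{j-1}$. Put $\sigma_j=w'F_{r+1}$, and start a copy of the padded path at each point $\sigma_jp_l$, $0\le l<k_j^2$, where $p_l$ is the walk of Lemma 3.

By (4), we have $v_{r-1}=v_r+v_{r+1}$ and $v_{r-2}=2v_r+v_{r+1}$. So the vector from the end of copy $l$ to $\sigma_jp_{l+1}$ is
$$\sigma_j(p_{l+1}-p_l)-w'v_0=\iota\,w'F_{r+1}\,v_r+w'F_{r-1}\,v_{r+1}, \tag{6}$$
where $\iota=1$ if the step is $v_{r-2}$ and $\iota=0$ otherwise. Join these points by a *connector* that follows the two terms on the right of (6), in order. This defines $\Gamma_j$, with
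$$w_j=\sigma_jk_j=(8n+1)F_rF_{r+1}\,w_{j-1}. \tag{7}$$

Every segment points to the right, so $\Gamma_J$ is the graph of a function $g:[0,w_J]\to\mathbb R$. By (2) and (7), $w_J=O(U)$.

A **$j$-block** is the interval under one copy of $\Gamma_j$; it has length $w_j$. For $j<J$, a $j$-block and its two pads lie within a $(j+1)$-block, and distinct $j$-blocks are at least $8nw_j$ apart.

Let $Z$ be the set of left endpoints of the $0$-blocks. By (2), $|Z|=\Theta(U)$. Since $k_1=1$, each $1$-block contains exactly one point of $Z$. Hence the points of $Z$ are at least $8nw_1$ apart.

### C. The Teeth

For $0\le j<J$, put $r=r_{j+1}$ and define a continuous function $\nu_j$ on $[0,w_J]$ as follows:

- It is $0$ on every $j$-block.
- Just after each $j$-block, it rises to $3w_{j+1}$ with the slope of $v_{r+b}$.
- Just before each $j$-block, it falls from $3w_{j+1}$ with the slope of $v_{r+b+1}$.
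- Elsewhere it equals $3w_{j+1}$.

By (5), (7) and $F_{i+2}\ge2F_i$, both slopes have magnitude at least $2^bF_rF_{r+1}\ge3w_{j+1}/w_j$. Each ramp therefore has width at most $w_j$ and lies within a pad, where $g$ is constant. Put
$$\phi_1=\sum_{j\text{ even}}\nu_j,\qquad \phi_2=\sum_{j\text{ odd}}\nu_j.$$
Both functions are nonnegative and vanish on $Z$.

**Lemma 4.** *Let $f$ be one of $g$, $g+\phi_1$ and $g+\phi_2$. Its slopes are $O(U^\eta)$. Over each $h$-block, its graph consists of $O(Q^2)$ segments lying on $O(Q^{1+\eta})$ lines. Over each interval between or beside the $h$-blocks, it has $O(1)$ segments.*

*Proof.* On a $j$-block, $\nu_l$ vanishes for $l\ge j$. For $l<j$, it depends only on the position within the block. So the graphs of $f$ over the different $j$-blocks are translates of one another, by the same vectors as the copies of $\Gamma_j$.

Say that a segment has *level $j$* if it lies over a $j$-block but outside its $(j-1)$-blocks. A level-$0$ segment is the horizontal segment over a $0$-block, and we put $k_0=1$.

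Let $j\ge1$. Outside the $(j-1)$-blocks, the functions $\nu_l$ with $l<j-1$ are constant. So a gap between or beside the $(j-1)$-blocks of a $j$-block carries at most six segments: two ramps, two horizontal parts and two connector segments. A $j$-block thus has $O(k_j^2)$ level-$j$ segments. Each is parallel to some $v_i$ with $i\le r_j+b+1$.

The slope bound now follows from (5), and the number of segments over an $h$-block follows from (2). An interval between or beside the $h$-blocks meets at most two gaps of each level $j>h$, which proves the last claim.

It remains to count lines. Fix an $h$-block and a level $j\le h$. Up to a common vector, the copies of $\Gamma_j$ over this block are translated by
$$p=\sum_{i=j+1}^h\sigma_i\,p^{(i)},$$
where $p^{(i)}$ ranges over the walk used at level $i$.

Fix a level-$j$ segment. Its direction $v$ has integer lattice coordinates of magnitude $O(k_j)$. The line containing its translate by $p$ depends only on
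$$\det(v,p)=\sum_{i=j+1}^h\sigma_i\det(v,p^{(i)}),$$
with determinants taken in lattice coordinates. By Lemma 3, $\det(v,p^{(i)})$ is an integer of magnitude $O(k_jk_i)$. So the number of lines needed for level $j$ is
$$O\Big(k_j^2\prod_{i=j+1}^hk_jk_i\Big)=O\Big(k_j^{\,h-j+1}\prod_{i=j}^hk_i\Big)=O(Q^{1+\eta}),$$
by (2) and (3). Summing over $j=0,\dots,h$ completes the proof. ∎

### D. The Controller

**Proposition 1.** *There is a constant $C=C(n,\eta)\ge1$ with the following property. For all $Q,D\ge1$, there are a TLL NN $\mu$ and a matrix $B$ with entries in $\{0,\pm1\}$ such that*
$$B\mu(x)=\sum_{i=1}^n\big(\phi_1(x_i)\,e_1+\phi_2(x_i)\,e_2\big)\quad\text{on }X_t=[0,w_J]^n. \tag{8}$$
*The network has at most $3nD$ outputs and size at most $(CQ^{1+\eta},CQ^2)$. At $\epsilon=1$, the resolution is at most $CDU^{1+\eta}$.*

*Proof.* There are $d\le D$ blocks of level $h$. Choose points $0=a_0<\dots<a_d=w_J$ so that each interval $[a_{l-1},a_l]$ contains one of them.

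For each $f$ in Lemma 4, let $f^{(l)}$ equal $f$ on $[a_{l-1},a_l]$, extended continuously by constants on both sides. For $l\ge2$, subtract the constant $f(a_{l-1})$ from it. Then $f=\sum_lf^{(l)}$ on $[0,w_J]$. By Lemmas 1 and 4, each $f^{(l)}$ is a TLL NN of the required size, with slopes $O(U^\eta)$.

Let the outputs of $\mu$ be the $3nd$ functions $x\mapsto f^{(l)}(x_i)$. The corresponding column of $B$ is $e_1$ if $f=g+\phi_1$, it is $e_2$ if $f=g+\phi_2$, and it is $-e_1-e_2$ if $f=g$. This gives (8). Finally, $\|B\|=2nd$, $L=O(U^\eta)$ and $\mathrm{ext}(X_t)=O(U)$. ∎

The two parameters $Q$ and $D$ are enough to reach all three regimes.

**Proposition 2.** *For each $\delta\in(0,1)$ there is a constant $C_0=C_0(n,\delta)$ with the following property. For all $m\ge3n$ and $N,R\ge C_0$, the construction can be made with at most $m$ outputs, size at most $(N,N^2)$, resolution at most $R$ at $\epsilon=1$, and*
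$$|Z|^n=\Omega(W^{n-\delta}).$$

*Proof.* Take $\eta=\delta/n$ and $C_0=C^2$. Put $D_0=\max\{1,W/N^2\}$ and $Q_0=\min\{\sqrt W,N\}$. The definition of $W$ gives
$$D_0Q_0^2=W,\qquad D_0\le m,\qquad D_0W\le R,\qquad C\le Q_0\le N.$$
Define $Q,D\ge1$ by $Q^{1+\eta}=Q_0/C$ and $D^{1+\eta}=\max\{1,D_0/(3n)\}$.

Then $3nD\le m$, $CQ^{1+\eta}\le N$ and $CQ^2\le N^2$. Moreover,
$$\frac{W}{3nC^2}\le U^{1+\eta}\le\frac W{C^2}.$$
The upper estimate gives $CDU^{1+\eta}\le D_0W\le R$. The lower estimate gives the bound on $|Z|^n$, since $n/(1+\eta)\ge n-\delta$. ∎

## VI. Lower Bounds for TLL NN Controllers

In this section, $\mu$, $B$ and $X_t$ are those of Proposition 2, and $\epsilon=1$.

### A. Approximating the Reachable Set

A complicated map can have a simple image, because the images of different regions may overlap. We let consecutive scales push in different directions to prevent this. Near each point of $Z^n$, the reachable set is confined to a thin needle that ends there.

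**Lemma 5.** *Let $A=I$. Every $y\in X_{t+1}$ either is at distance at least $w_1$ from $Z^n$, or lies in one of the needles*
$$T_z=z+[-2,2]^n+[0,3nw_1]\,e_1,\qquad z\in Z^n.$$

*Proof.* Call $\xi\in[0,w_J]$ *$j$-near* if it is within $w_j$ of a $j$-block. Every $\xi$ is $J$-near. For $j<J$, the construction gives two facts:

- If $\xi$ is $j$-near, then it lies in a $(j+1)$-block, so $\nu_l(\xi)=0$ for all $l>j$.
- If $\xi$ is not $j$-near, then $\nu_j(\xi)=3w_{j+1}$.

Let $y=x+B\mu(x)$. Suppose first that every $x_i$ is $0$-near. Then $\|x-z\|\le2$ for some $z\in Z^n$, and only $\nu_0$ contributes to (8). Hence $y\in T_z$.

Otherwise, let $j<J$ be the largest index for which some $x_i$ is not $j$-near, and write $w=w_{j+1}$. Every coordinate of $x$ is $(j+1)$-near, so no $\nu_l$ with $l\ge j+2$ contributes to (8).

Let $c\in\{1,2\}$ be the index for which $\phi_c$ contains $\nu_j$. By parity, $\phi_c$ does not contain $\nu_{j+1}$. Since $w_{l+1}\ge2w_l$ for all $l$,
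$$3w\le y_c-x_c\le3n\sum_{l\le j}w_{l+1}\le6nw.$$

Now $x_c$ is within $w$ of some $(j+1)$-block $[a,a+w]$. Therefore
$$a+2w\le y_c\le a+(6n+2)w.$$
The next $(j+1)$-block, if there is one, begins no earlier than $a+(8n+1)w$. So $y_c$ is at distance at least $w\ge w_1$ from every $(j+1)$-block, and these blocks contain $Z$. ∎

**Theorem 2.** *Let $n\ge2$, $\delta\in(0,1)$, $m\ge3n$ and $N,R\ge C_0(n,\delta)$. There is a reachability problem with $A=I$, at most $m$ outputs, size at most $(N,N^2)$ and resolution at most $R$, for which every $\epsilon$-cover has $\Omega(W^{n-\delta})$ members.*

*Proof.* Since $B\mu$ vanishes on $Z^n$, we have $Z^n\subseteq X_{t+1}$. By Proposition 2, it suffices to show that no member of a $1$-cover contains two points of $Z^n$.

Suppose a member contains distinct $z,z'\in Z^n$, labeled so that $z'_1\le z_1$. By convexity, it contains the point $y$ of the segment $[z,z']$ with $\|y-z\|=3$. We compare $y$ with each part of $X_{t+1}$ allowed by Lemma 5, noting that $w_1=2(8n+1)$.

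- A point at distance at least $w_1$ from $Z^n$ is at distance at least $w_1-3>1$ from $y$.
- If $z''\in Z^n$ differs from $z$, then $\|z''-z\|\ge8nw_1$. So $T_{z''}$ is at distance at least $5nw_1-5>1$ from $y$.
- Since $y_1\le z_1$, either $y_1=z_1-3$ or $|y_i-z_i|=3$ for some $i\ge2$. In both cases, $T_z$ is at distance at least $1$ from $y$.

Thus $y$ is at distance at least $1$ from $X_{t+1}$, contrary to Definition 3. ∎

Theorem 2 bounds the size of the output, so it applies to every algorithm that returns a list of convex sets, whether boxes, zonotopes, star sets or ellipsoids. For $m=3n$ and $R=N^2$, the plant is fixed and $N^{2n-o(1)}$ sets are needed. So the exponent $n$ of FastBATLLNN cannot be carried over to such representations of the reachable set, even approximately.

### B. Bounding-Box Reachability

The same controller is hard when only a bounding box is wanted.

**Theorem 3.** *Under the hypotheses of Theorem 2, there is a reachability problem with $A=0$ and the same bounds on outputs, size and resolution, for which every $\epsilon$-box certificate has $\Omega(W^{n-\delta})$ members.*

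*Proof.* By (8), the first coordinate is nonnegative on $X_{t+1}$. It therefore exceeds $-1$ throughout any $1$-bounding box. Suppose a convex set $P\subseteq X_t$ contains distinct $z,z'\in Z^n$, say with $z_i<z_i'$. We will find a point of $\mathrm{Rel}(P)$ whose first coordinate is at most $-1$.

Let $\chi$ be the affine function that agrees with $g$ at $z_i$ and $z_i'$. We claim that
$$g(\xi)\ge\chi(\xi)+1\quad\text{for some }\xi\in[z_i,z_i']. \tag{9}$$

If $\chi$ has slope at least $1/2$, take $\xi=z_i'-2$. This lies on the pad before $z'_i$, so $g(\xi)=g(z_i')\ge\chi(\xi)+1$.

Otherwise, take $\xi$ under the top of the single connector in the $1$-block of $z_i$. By (6) with $r=2$, we have $g(\xi)=g(z_i)+w_1$. Also $0<\xi-z_i\le w_1$, so $\chi(\xi)\le g(z_i)+w_1/2$. Since $z_i'$ lies in a later $1$-block, this proves (9).

Let $x=(1-\theta)z+\theta z'\in P$ be the point with $x_i=\xi$, and start with $u=(1-\theta)\mu(z)+\theta\mu(z')$. Then $(x,u)$ is admissible and $Bu=0$.

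Now replace the entries of $u$ for the outputs $g^{(1)}(x_i),\dots,g^{(d)}(x_i)$ by their true values at $x$. The pair remains admissible. The sum of these entries changes from $\chi(\xi)$ to $g(\xi)$, and their columns of $B$ all equal $-e_1-e_2$. By (9),
$$(Bu)_1=\chi(\xi)-g(\xi)\le-1.$$

Hence each member of a certificate contains at most one point of $Z^n$, and Proposition 2 finishes the proof. ∎

Some condition on $m$ is necessary in both theorems. Following the argument of [6], the graph of $\mu$ is a union of faces of the arrangement of the $mN$ hyperplanes $u_j=\ell_{ja}(x)$ in $\mathbb R^{n+m}$. So for $m<n$, the problem is solved exactly by $O(N^{n+m})$ convex cells. The threshold $3n$ therefore cannot be lowered below $n$.

## VII. Conclusions

We showed that approximating the one-step reachable set under a TLL NN controller with $m\ge 3n$ outputs takes $\min\{R,N\sqrt R,mN^2\}^{\,n-o(1)}$ convex sets in the worst case. For fixed $m$, the better of the two cell counts in [1] is therefore essentially optimal, and no adaptive splitting rule improves its exponent. For growing $m$, a gain of up to $m^{n/2}$ is possible, and Theorem 1 attains it.

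Three questions remain open. Our lower bounds do not cover $m<3n$. Our controllers use up to $N^2$ selector sets per output, and the answer may be smaller when $M$ is close to $N$. Finally, Theorem 3 concerns methods that split and relax; it is not a time lower bound for arbitrary bounding-box algorithms.
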